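# On the kernels of correlation matrices: balanced subspaces and Grothendieck's constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subspace $V$ of $\mathbb R^n$ is *realizable* if it lies in the kernel of a correlation matrix. A line is realizable exactly when it is spanned by a balanced vector, i.e., a vector in which no entry exceeds the sum of the others in absolute value. Laurent and Poljak left open the characterization in dimensions $2\le k\le n-2$. We determine how far the description by balanced vectors extends.

We prove that $V$ is realizable if and only if $\mathrm{Tr}(\Delta)\le g(N)$ whenever $V$ contains the columns of a matrix formed, up to the order of its rows, by a positive diagonal block $\Delta$ above a block $N$. Here $g$ is the semidefinite norm from Grothendieck's inequality. Replacing $g$ by its scalar version loses exactly Grothendieck's constant.

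It follows that a $k$-dimensional subspace is realizable if its largest $\ell_1$ Lewis weight is at most $1/2$; it is not realizable if this weight exceeds $k/(k+1)$. Both thresholds are sharp for every $k$, and the first strictly improves the coherence condition of Saunderson, Chandrasekaran, Parrilo and Willsky. Finally, for $2\le k\le n-2$, every quantifier-free description of realizability by polynomial inequalities in a basis of $V$ needs degree at least $2^{\lfloor (n-k)/2\rfloor}$.

## 1 Introduction

Consider the set of correlation matrices

$$\mathcal L_n=\{X\mid X\succeq0,\ x_{ii}=1\text{ for } i=1,\dots,n\}.$$

Each face of $\mathcal L_n$ consists of the members of $\mathcal L_n$ whose kernel contains a fixed subspace $V$ [9]. When this set is nonempty, $V$ is called *realizable*. A vector $b\in\mathbb R^n$ is *balanced* if

$$|b_i|\le\sum_{j\ne i}|b_j|\qquad\text{for all } i.$$

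All vectors of a realizable subspace are balanced [6], and the converse holds in dimension one [4]. This converse is the basis of the theorem of Laurent and Poljak on exactness of the max-cut relaxation for objectives of rank one [9, Theorem 3.3]. The characterization of the realizable subspaces of higher dimension is posed as a problem in [6] and [9].

The closest work is that of Saunderson, Chandrasekaran, Parrilo and Willsky [14]. Let $P_V$ be the orthogonal projection onto $V$, and let $\mu(V)=\max_i (P_V)_{ii}$ be the *coherence* of $V$. They show that $\mu(V)<1/2$ implies realizability, and that no larger constant will do. To our knowledge, this is the best general sufficient condition available. It does not contain the result for lines, since the span of a balanced vector can have coherence arbitrarily close to 1.

We give a family of inequalities that characterizes realizability in every dimension. Its members are indexed by matrices with $s\le\dim V$ columns, and those with $s=1$ express balancedness. Unlike the dual semidefinite program, the inequalities involve only vectors of $V$, and the optimization in them is over just $s$ unit vectors. Simple choices of these vectors show that each of the following conditions makes a $k$-dimensional subspace $V$ realizable.

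(a) All $\ell_1$ Lewis weights of $V$ are at most $1/2$.

(b) $\sqrt k\,|b_i|\le\sum_{j\ne i}|b_j|$ for all $b\in V$ and all $i$.

(c) In every $b\in V$, any $k$ or fewer entries sum to at most $\frac12\|b\|_1$ in absolute value, each entry being counted with its modulus.

For $k=1$, each condition is equivalent to balancedness. Condition (a) also holds whenever $\mu(V)\le 1/2$, so it contains the results of both [4] and [14]. For every $k\ge2$, we construct subspaces showing that the constant $1/2$ in (a), the factor $\sqrt k$ in (b) and the number $k$ in (c) are best possible.

The characterization is an infinite family of inequalities involving square roots. We do not obtain from it an exact polynomial-time test. We show, however, that already for planes it cannot be replaced by finitely many polynomial inequalities of subexponential degree.

**Contents of the paper.**

Section 2 contains the characterization, its explicit form for planes, and the comparison with Grothendieck's inequality. In Section 3, we derive (a), (b) and (c) and construct the extremal examples. The degree bound is proved in Section 4. Section 5 gives consequences for ellipsoid fitting, factor analysis and the max-cut relaxation.

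**Some related topics.**

Realizability is equivalent to fitting a centered ellipsoid through given points, and to exact recovery by minimum trace factor analysis [14, Proposition 3.1]. In the latter form, the result for lines goes back to Ledermann [10]. It is noted in [14] that dimensions $n-2$ and $n-1$ are implicitly covered by earlier work of Laurent and Poljak. The fitting problem has recently been used to study the optimal faces of exact max-cut relaxations [1]. Condition (a) forces $k\le n/2$, so it does not address the fitting of many random points, where $k/n$ tends to 1.

Our proof starts from the separation argument of [14, Lemma 3.2]; the additional step is a count of inertia. Lewis weights originate in [11], and they can be approximated by a fast iteration [3]. Condition (c) is the non-strict form of the nullspace property of order $k$ from compressed sensing [2].

**Notation.**

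Throughout, $V$ is a subspace of $\mathbb R^n$ of dimension $k\ge1$, $e$ is the all ones vector, and $\|\cdot\|$ is the Euclidean norm. Unit vectors may be taken in a Euclidean space of any finite dimension. If $X$ is the Gram matrix of $x_1,\dots,x_n$, then $b\in\mathrm{Ker}(X)$ if and only if $\sum_j b_jx_j=0$.

The *distortion* $\rho(V)$ is the least $\rho\ge1$ for which some matrix $X$ satisfies

$$X\succeq0,\qquad V\subseteq \mathrm{Ker}(X),\qquad 1\le x_{ii}\le\rho^2\ \text{ for all } i.\tag{1}$$

We put $\rho(V)=\infty$ if there is no such $\rho$. Thus $V$ is realizable if and only if $\rho(V)=1$.

For a matrix $N=(n_{ja})$ with $s$ columns, set

$$g(N)=\max\sum_{j,a}n_{ja}\langle w_j,v_a\rangle=\max\sum_j\Big\|\sum_a n_{ja}v_a\Big\|,$$

where the $v_a$ and $w_j$ range over unit vectors. Set also $\|N\|_{\infty\to1}=\max_{x\in\{\pm1\}^s}\|Nx\|_1$. Both are zero if $N$ has no rows. Grothendieck's inequality (see [12]) states that

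$$\|N\|_{\infty\to1}\le g(N)\le K_G\|N\|_{\infty\to1}.\tag{2}$$

Here $K_G$ is the least constant valid for all real matrices, and $K_G<1.783$ [8].

A *pivot matrix* of $V$ is an $n\times s$ matrix $Z=(z_{ja})$, $s\ge1$, whose columns lie in $V$, together with a set of rows $S=\{i_1,\dots,i_s\}$ forming a diagonal matrix $\Delta$ with positive diagonal. We write $Z=(\Delta,N)$, where $N$ consists of the remaining rows. The columns of $Z$ are independent, so $s\le k$. For unit vectors $v=(v_1,\dots,v_s)$, put $Z_j(v)=\sum_a z_{ja}v_a$. Then

$$\sum_{j\in S}\|Z_j(v)\|=\mathrm{Tr}(\Delta),\qquad \max_v\sum_{j\notin S}\|Z_j(v)\|=g(N).\tag{3}$$

## 2 A characterization of the realizable subspaces

The aim of this section is to express the distortion in terms of pivot matrices.

**The criterion.**

**Theorem 2.1** *Let $\rho\ge1$. The system (1) has a solution if and only if*

$$\mathrm{Tr}(\Delta)\le\rho\, g(N)\quad\text{for every pivot matrix }(\Delta,N)\text{ of }V.$$

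*In particular, $V$ is realizable if and only if $\mathrm{Tr}(\Delta)\le g(N)$ for all its pivot matrices.*

**Proof.** Let the Gram matrix of $x_1,\dots,x_n$ satisfy (1), and let $Z=(\Delta,N)$ be a pivot matrix. Since column $a$ of $Z$ lies in $V$, we have

$$z_{i_aa}\,x_{i_a}=-\sum_{j\notin S}z_{ja}x_j .$$

Take the inner product with $v_a=x_{i_a}/\|x_{i_a}\|$ and sum over $a$. This gives

$$\mathrm{Tr}(\Delta)\le\sum_a z_{i_aa}\|x_{i_a}\|=-\sum_{j\notin S}\langle x_j,Z_j(v)\rangle\le\rho\,g(N).$$

Conversely, suppose that (1) has no solution. The convex cone

$$K=\{\mathrm{diag}(X)\mid X\succeq0,\ V\subseteq\mathrm{Ker}(X)\}$$

is closed, because the positive semidefinite matrices of bounded trace form a compact set. It misses the box $[1,\rho^2]^n$. Hence there is $d\in\mathbb R^n$ such that $d^tz\le0$ on $K$ and $d^tz>0$ on the box. Taking $X=yy^t$ shows that $\sum_i d_iy_i^2\le0$ for $y\in V^\perp$.

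Replace $d$ by $d-\varepsilon e$ for a suitable small $\varepsilon>0$. Then no entry of $d$ vanishes, the form $q(y)=\sum_i d_iy_i^2$ is negative definite on $V^\perp$, and $d^tz$ is still positive on the box. With $S=\{i\mid d_i>0\}=\{i_1,\dots,i_s\}$, the last property reads

$$\sum_{i\in S}d_i>\rho^2\sum_{j\notin S}|d_j|.\tag{4}$$

In particular $s\ge1$.

Let $D=\mathrm{diag}(d)$. The orthogonal complement of $V^\perp$ with respect to $q$ is $D^{-1}V$. As $q$ is definite on $V^\perp$, we have $\mathbb R^n=V^\perp\oplus D^{-1}V$. The form $q$ has $s$ positive squares on $\mathbb R^n$ and none on $V^\perp$, so it has $s$ positive squares on $D^{-1}V$. Since $q(D^{-1}b)=\sum_i b_i^2/d_i$, there is an $s$-dimensional subspace $W\subseteq V$ with

$$\sum_{j\notin S}\frac{b_j^2}{|d_j|}<\sum_{i\in S}\frac{b_i^2}{d_i}\qquad\text{for all } b\in W\setminus\{0\}.\tag{5}$$

By (5), restriction to the coordinates in $S$ is injective on $W$, hence bijective. So there is a pivot matrix $Z=(\Delta,N)$ with columns in $W$ and $\Delta=\mathrm{diag}(d_{i_1},\dots,d_{i_s})$.

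Let $v_1,\dots,v_s$ be unit vectors. For each fixed coordinate of the ambient space, the corresponding coordinates of $Z_1(v),\dots,Z_n(v)$ form a vector of $W$. Summing (5) over these vectors, we obtain

$$\sum_{j\notin S}\frac{\|Z_j(v)\|^2}{|d_j|}\le\sum_{i\in S}\frac{\|Z_i(v)\|^2}{d_i}=\mathrm{Tr}(\Delta).$$

The Cauchy–Schwarz inequality, (3) and (4) now give

$$g(N)^2\le \mathrm{Tr}(\Delta)\sum_{j\notin S}|d_j|<\frac{\mathrm{Tr}(\Delta)^2}{\rho^2}.$$

Thus $Z$ violates the stated inequality. ∎

If $N$ has one column, then $g(N)$ is its $\ell_1$ norm. So for $k=1$, Theorem 2.1 is the theorem of Delorme and Poljak [4].

**Planes.**

In dimension two, the criterion can be written out completely.

**Corollary 2.2** *Let $V$ be the column space of an $n\times2$ matrix of rank two with rows $u_1,\dots,u_n$. Then $V$ is realizable if and only if the following holds for every pair of linearly independent rows $u_i,u_{i'}$. Writing $u_j=\alpha_ju_i+\beta_ju_{i'}$, one has*

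$$p+q\le\max_{-1\le c\le1}\ \sum_{j\ne i,i'}\sqrt{\alpha_j^2p^2+2c\,\alpha_j\beta_j\,pq+\beta_j^2q^2}\qquad\text{for all } p,q\ge0.\tag{6}$$

**Proof.** The pivot matrices with $S=\{i,i'\}$ are those with columns $(p\alpha_j)_j$ and $(q\beta_j)_j$, where $p,q>0$. Their inequalities are (6), with $c=\langle v_1,v_2\rangle$. By continuity, (6) is therefore necessary for all $p,q\ge0$.

For sufficiency, it remains to treat the pivot matrices with $S=\{i\}$. On the line $\{b\in V\mid b_i=1\}$, the convex piecewise linear function $\sum_{j\ne i}|b_j|$ attains its minimum at a breakpoint. There $b_{i'}=0$ for some $u_{i'}$ independent of $u_i$. By (6) with $p=1$ and $q=0$, the minimum is at least 1. ∎

**Signs in place of vectors.**

Let

$$\beta(V)=\sup\frac{\mathrm{Tr}(\Delta)}{\|N\|_{\infty\to1}},$$

taken over the pivot matrices of $V$, a zero denominator giving $\infty$. The inequality $\beta(V)\le1$ is a purely scalar form of balancedness. It says that the columns of every pivot matrix have a signed sum $b$ with $\sum_{i\in S}|b_i|\le\sum_{j\notin S}|b_j|$. The next result shows that $\beta(V)$ decides realizability up to a factor that depends on neither $n$ nor $k$.

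**Theorem 2.3** *If $\beta(V)\le1$, then $V$ is realizable. If $V$ is realizable, then $\beta(V)\le K_G$. Over all $n$ and $k$, neither constant can be improved.*

**Proof.** Both implications follow from Theorem 2.1 and (2). For $\varepsilon>0$, the line spanned by $(1+\varepsilon,1)$ has $\beta=1+\varepsilon$ and is not realizable.

Now let $0<K<K_G$. Choose a matrix $N$ with $g(N)>K\|N\|_{\infty\to1}$, and unit vectors $v_a,w_j$ attaining $g(N)$. Optimality of each $v_a$ gives

$$\sum_j n_{ja}w_j=\ell_av_a,\qquad \ell_a\ge0,\qquad\sum_a\ell_a=g(N).$$

Delete the columns with $\ell_a=0$. The resulting matrix $N'$ satisfies $\|N'\|_{\infty\to1}\le\|N\|_{\infty\to1}$. Let $\Delta$ be the diagonal matrix of the positive $\ell_a$, and let $V$ be the column space of $\binom{\Delta}{N'}$. The Gram matrix of the remaining $v_a$ and the vectors $-w_j$ realizes $V$. On the other hand, $\mathrm{Tr}(\Delta)=g(N)>K\|N'\|_{\infty\to1}$, so $\beta(V)>K$. ∎

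## 3 Sharp conditions for realizability

We obtain sufficient conditions from Theorem 2.1 by choosing the vectors $v_a$ in three ways: along the Lewis directions, pairwise orthogonal, and all equal. We then show that each resulting condition is sharp.

**Lewis weights.**

A theorem of Lewis [11] states that $V$ is the column space of an $n\times k$ matrix whose rows $u_1,\dots,u_n\in\mathbb R^k$ satisfy

$$\sum_j\frac{u_ju_j^t}{\|u_j\|}=I_k .\tag{7}$$

Zero rows are omitted from such sums. The numbers $\omega_j=\|u_j\|$ are the $\ell_1$ *Lewis weights* of $V$. By (7), they lie in $[0,1]$ and sum to $k$. We set $\lambda(V)=\max_j\omega_j$. For the line spanned by $b$, one has $\omega_j=|b_j|/\|b\|_1$.

We use a standard comparison argument (compare [3]). It also shows that the weights do not depend on the choice of matrix in (7).

**Lemma 3.1** *Let $V$ be the column space of an $n\times k$ matrix whose rows satisfy $\sum_j p_jp_j^t/\|p_j\|\succeq I_k$. Then $\omega_j\le\|p_j\|$ for all $j$. In particular, $\lambda(V)\le\mu(V)$.*

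**Proof.** Write $u_j=Tp_j$ with $T$ invertible, and let $\sigma$ be the operator norm of $T$. Since $\|u_j\|\le\sigma\|p_j\|$, equation (7) gives $I_k\succeq\sigma^{-1}TT^t$. Hence $\sigma\le1$, which proves the first assertion.

For the second, take a matrix whose columns are an orthonormal basis of $V$, and multiply it by $\sqrt{\mu(V)}$. Its rows satisfy $\|p_j\|\le\mu(V)$ and $\sum_jp_jp_j^t=\mu(V)I_k$, so the first assertion applies. ∎

**Theorem 3.2** *Let $V$ have dimension $k$, and let $\lambda=\lambda(V)$.*

*(i) If $\lambda<1$, then $\rho(V)\le\max\{1,\lambda/(1-\lambda)\}$. In particular, $V$ is realizable if $\lambda\le1/2$.*

*(ii) If $\lambda<1/2$, then $V$ is equal to the kernel of some correlation matrix.*

*(iii) If $V$ is realizable, then $\lambda\le k/(k+1)$. Equality holds for the realizable subspace $e^\perp\subset\mathbb R^{k+1}$.*

**Proof.** Take rows as in (7). Put $\theta_j=u_j/\omega_j$, or $\theta_j=0$ if $u_j=0$, so that $\sum_ju_j\theta_j^t=I_k$.

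(i) Let $Z=(\Delta,N)$ be a pivot matrix, and write $z_{ja}=\langle u_j,m_a\rangle$ with $m_a\in\mathbb R^k$. The rows $u_{i_a}$ are nonzero, so we may choose $v_a=\theta_{i_a}$. Then

$$\sum_{j=1}^n\|Z_j(v)\|\ge\sum_{j=1}^n\langle Z_j(v),\theta_j\rangle=\sum_a m_a^t\Big(\sum_ju_j\theta_j^t\Big)\theta_{i_a}=\sum_a\frac{z_{i_aa}}{\omega_{i_a}}\ge\frac{\mathrm{Tr}(\Delta)}{\lambda}.$$

By (3), $g(N)\ge(1/\lambda-1)\mathrm{Tr}(\Delta)$, and Theorem 2.1 applies.

(ii) Let $Q$ be the orthogonal projection onto $V^\perp$. Choose $0<\varepsilon<1$ with $\lambda/\sqrt{1-\varepsilon}\le1/2$. Let $\Gamma$ be the diagonal matrix with entries $\gamma_j=\sqrt{1-\varepsilon Q_{jj}}$. Lemma 3.1, applied to the rows $\gamma_ju_j/\sqrt{1-\varepsilon}$, shows that $\lambda(\Gamma V)\le1/2$. By (i), some $Y\in\mathcal L_n$ has $\Gamma V$ in its kernel. Then $\Gamma Y\Gamma+\varepsilon Q$ is a correlation matrix whose kernel is $V$.

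(iii) Suppose $\omega_i=\lambda$. The vector $b$ with entries $b_j=\langle u_j,\theta_i\rangle$ lies in $V$, so it is balanced. By (7), $\sum_j\omega_j\langle\theta_j,\theta_i\rangle^2=1$. Therefore

$$\lambda=b_i\le\sum_{j\ne i}\omega_j|\langle\theta_j,\theta_i\rangle|\le\sqrt{(k-\lambda)(1-\lambda)},$$

and squaring gives $(k+1)\lambda\le k$. The subspace $e^\perp$ is the kernel of the all ones matrix. By symmetry, its $k+1$ weights are equal. ∎

**Remark 3.3** Since $\lambda(V)\le\mu(V)$, Theorem 3.2 contains the sufficient condition of [14, Theorem 4.2]. The difference between the two parameters can be as large as possible. Let $b$ have one entry equal to 1 and $m^3$ entries equal to $m^{-2}$. Its span has $\mu=m/(m+1)$ and $\lambda=1/(m+1)$. Direct sums of copies of this line give the same values in every dimension. ∎

**Stronger forms of balancedness.**

Call $b$ *balanced with factor $r$* if $r|b_i|\le\sum_{j\ne i}|b_j|$ for all $i$. Call it *balanced of order $m$* if $\sum_{i\in T}|b_i|\le\sum_{j\notin T}|b_j|$ whenever $|T|\le m$.

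**Theorem 3.4** *Let $V$ have dimension $k$.*

*(i) If all vectors of $V$ are balanced with factor $r>0$, then $\rho(V)\le\max\{1,\sqrt k/r\}$. In particular, $V$ is realizable if $r\ge\sqrt k$.*

*(ii) If all vectors of $V$ are balanced of order $k$, then $V$ is realizable.*

**Proof.** Let $(\Delta,N)$ be a pivot matrix with $s\le k$ columns.

(i) Choose the $v_a$ orthonormal. Column $a$ vanishes on $S\setminus\{i_a\}$, so

$$g(N)\ge\sum_{j\notin S}\Big(\sum_az_{ja}^2\Big)^{1/2}\ge\frac1{\sqrt s}\sum_a\sum_{j\ne i_a}|z_{ja}|\ge\frac r{\sqrt k}\,\mathrm{Tr}(\Delta).$$

(ii) Choose all $v_a$ equal, and let $b\in V$ be the sum of the columns. Then

$$g(N)\ge\sum_{j\notin S}|b_j|\ge\sum_{i\in S}|b_i|=\mathrm{Tr}(\Delta).$$

In both cases, Theorem 2.1 gives the conclusion. ∎

**Two extremal examples.**

The first example attains the bounds of Theorems 3.2 (i) and 3.4 (i) simultaneously.

**Proposition 3.5** *For every $k\ge1$ and $0<r\le\sqrt k$, there is a $k$-dimensional subspace $V\subset\mathbb R^n$, with $n<3k$, whose vectors are balanced with factor $r$ and for which*

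$$\lambda(V)=\frac{\sqrt k}{\sqrt k+r},\qquad\rho(V)=\frac{\sqrt k}{r}.$$

**Proof.** Let $h$ be the least power of two with $h\ge k$. Let $H$ consist of $k$ columns of a Hadamard matrix of order $h$, so that $H^tH=hI_k$. Put $N=(r/h)H$ and $V=\{(u,Nu)\mid u\in\mathbb R^k\}$.

From $u=h^{-1}H^tHu$ we get $r|u_a|\le\|Nu\|_1$. Moreover, $r|(Nu)_j|\le(r^2/h)\|u\|_1\le\|u\|_1$. Hence every vector of $V$ is balanced with factor $r$.

The rows $p_j$ of $\binom{I_k}{N}$ have norm 1 or $r\sqrt k/h\le1$, and

$$\sum_jp_jp_j^t/\|p_j\|=(1+r/\sqrt k)I_k.$$

Dividing the rows by $1+r/\sqrt k$ gives (7) and the stated value of $\lambda(V)$.

For unit vectors $v_a$, we have $\sum_j\|\sum_aH_{ja}v_a\|^2=hk$. By Cauchy–Schwarz, $g(N)\le r\sqrt k$. Theorem 2.1, applied to the pivot matrix $(I_k,N)$, gives $\rho(V)\ge\sqrt k/r$. The reverse inequality is Theorem 3.4 (i). ∎

For $k\ge2$, let $r\ge 1$ increase to $\sqrt k$. We obtain non-realizable subspaces, consisting of balanced vectors, for which $\lambda(V)$ tends to $1/2$.

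The second example shows that the order $k$ in Theorem 3.4 (ii) cannot be lowered.

**Proposition 3.6** *For every $k\ge2$, there is a non-realizable subspace of dimension $k$ whose vectors are all balanced of order $k-1$. Each of its proper subspaces is realizable.*

**Proof.** Put $\delta=1/(2k)$, $M=\delta^{-2}$ and $c=1/(1+\delta^2)$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For every ordered pair $a\ne a'$ and each sign, let $N$ have $M$ rows equal to

$$\frac{c}{2(k-1)M}\,(e_a\pm\delta e_{a'})^t .$$

Set $V=\{(u,Nu)\mid u\in\mathbb R^k\}$.

For unit vectors, $\|v_a+\delta v_{a'}\|+\|v_a-\delta v_{a'}\|\le2\sqrt{1+\delta^2}$. Hence $g(N)\le ck\sqrt{1+\delta^2}<k$. The pivot matrix $(I_k,N)$ shows that $V$ is not realizable.

Now let $\|u\|_1=1$ and $m=\min_a|u_a|$, so that $m\le1/k$. We have

$$\|Nu\|_1=\frac c{k-1}\sum_{a\ne a'}\max\{|u_a|,\delta|u_{a'}|\}.$$

Fix an index $a$ attaining $m$. Use the second argument of the maximum for this $a$, and the first argument for all other $a$. This gives

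$$\|Nu\|_1\ge c\Big(1-m+\frac{\delta(1-m)}{k-1}\Big)\ge c\,(1-m+2\delta^2)=1-cm+c\delta^2 .$$

Each entry of $Nu$ has modulus at most $c\delta^2/(2(k-1))$. Thus the moduli of any $k-1$ entries of $(u,Nu)$ sum to at most $1-m+c\delta^2/2$. Twice this number is at most $1+\|Nu\|_1$, as $c\le 1$. So $(u,Nu)$ is balanced of order $k-1$.

The assertion on proper subspaces follows from Theorem 3.4 (ii). ∎

In particular, pivot matrices with the full number $k$ of columns are needed in Theorem 2.1. Realizability cannot be decided by examining the subspaces of any bounded dimension.

## 4 The degree of a characterization

For $k=1$, realizability is a Boolean combination of linear inequalities in a spanning vector. We show that the square roots in (6) reflect a real change at $k=2$.

**Proposition 4.1** *Let $(p_r,q_r)$, $r=1,\dots,m$, be nonzero vectors of $\mathbb R^2$, with lengths $\ell_r$. Let $F=\sum_r\ell_r$ and $T\ge\max_r\ell_r$. Consider the $(2m+2)\times2$ matrix with rows*

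$$(T,0),\quad(0,T),\quad(p_r,q_r),\quad(-q_r,p_r)\qquad(r=1,\dots,m).$$

*Its column space is realizable if and only if $T\le F$.*

**Proof.** The matrix is a pivot matrix $(TI_2,N)$. For unit vectors $v_1,v_2$,

$$\|p_rv_1+q_rv_2\|^2+\|-q_rv_1+p_rv_2\|^2=2\ell_r^2 .$$

Hence $g(N)\le2F$, and realizability implies $T\le F$.

Conversely, the rows divided by $T+F$ satisfy (7). So the largest Lewis weight is $T/(T+F)$, and Theorem 3.2 (i) applies when $T\le F$. ∎

The count of conjugates in the next proof is the one used for ellipses with many foci by Nie, Parrilo and Sturmfels [13].

**Theorem 4.2** *Let $2\le k\le n-2$. Suppose that a finite Boolean combination of polynomial equations and inequalities in the entries of $B$ decides, for every real $n\times k$ matrix $B$ of rank $k$, whether its column space is realizable. Then one of the polynomials has degree at least $2^{\lfloor(n-k)/2\rfloor}$.*

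**Proof.** Let $m=\lfloor(n-k)/2\rfloor$. Start from the matrix of Proposition 4.1 with $(p_r,q_r)=(1,x_r)$. If $n-k$ is odd, append a zero row. Then perform the following operation $k-2$ times: append a zero row, followed by a column having entries $1,-1$ in the last two rows and zeros elsewhere.

A zero row imposes no condition on its Gram vector, and the new column only requires that vector to repeat the preceding one. So these operations preserve both realizability and non-realizability (compare [9, Lemma 2.12]).

We obtain an $n\times k$ matrix $B(T,x)$, affine in $(T,x)$ and of rank $k$ for $T>0$. Put

$$F(x)=\sum_{r=1}^m\sqrt{1+x_r^2}.$$

The column space of $B(T,x)$ is realizable for $T=F(x)$, and not realizable for $T>F(x)$.

Substitute $B(T,x)$ into the given polynomials; this does not increase their degrees. Let $P_1,\dots,P_t$ be the resulting polynomials that are not identically zero. Suppose that none of the real analytic functions $P_i(F(x),x)$ vanishes identically on $\mathbb R^m$. Then they are all nonzero at some $x$. The Boolean combination is therefore constant near $(F(x),x)$, a contradiction. Hence $P_i(F(x),x)\equiv0$ for some $i$.

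The polynomials $1+x_r^2$ are distinct and irreducible, so no nonempty product of distinct ones is a square in the field $\mathbb R(x_1,\dots,x_m)$. Their square roots thus generate a Galois extension in which the $m$ signs can be changed independently. It follows that $F$ has $2^m$ distinct conjugates. All of them are roots of $P_i$, viewed as a polynomial in $T$. So $P_i$ has degree at least $2^m$. ∎

**Remark 4.3** By Proposition 4.1, deciding realizability of rational planes is at least as hard as comparing an integer with the length of a polygonal path with integer vertices in $\mathbb R^2$. This is the comparison of sums of square roots that arises in the Euclidean travelling salesman problem [5]. ∎

## 5 Some applications

**Ellipsoid fitting.**

Let $p_1,\dots,p_n$ span $\mathbb R^d$, and let $V$ be their space of linear dependencies, of dimension $k=n-d$. The vectors of $V$ are all balanced if and only if every $p_i$ lies on the boundary of $\mathrm{conv}(\pm p_1,\dots,\pm p_n)$ [14, Lemma 3.5]. For such points, John's theorem [7] gives an ellipsoidal shell of ratio $\sqrt d$ containing them. Here is a counterpart in terms of the number of points in excess of the dimension, allowing degenerate ellipsoids.

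**Corollary 5.1** *Let $k\ge1$, and let $p_1,\dots,p_{d+k}$ span $\mathbb R^d$ and lie on the boundary of their symmetric convex hull. Then some $M\succeq0$ satisfies*

$$1\le p_i^tMp_i\le k\qquad\text{for all } i.$$

*For each $k$, there is such a configuration for which the bound $k$ cannot be decreased.*

**Proof.** Let $P$ be the matrix with columns $p_i$. The matrices $X\succeq0$ whose kernel contains $V=\mathrm{Ker}(P)$ are exactly the matrices $P^tMP$ with $M\succeq0$. Apply Theorem 3.4 (i) and Proposition 3.5, both with $r=1$. ∎

**Factor analysis.**

Given a symmetric matrix $\Sigma$, minimum trace factor analysis minimizes $\mathrm{Tr}(L)$ over the decompositions $\Sigma=D+L$ with $D$ diagonal and $L\succeq0$. If the column space of $L$ is realizable, then $(D,L)$ is the unique optimum [14, Proposition 3.1]. We therefore have the following recovery guarantee.

**Corollary 5.2** *Let $D$ be diagonal, and let $L\succeq0$ have a column space satisfying one of the conditions (a), (b), (c). Then minimum trace factor analysis recovers $(D,L)$ from $D+L$.* ∎

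By Remark 3.3, this covers matrices $L$ of any given positive rank whose coherence is arbitrarily close to 1.

**The max-cut relaxation.**

Following [9], a symmetric matrix $C$ is *exact* if $\mathrm{Tr}(CX)$ attains its minimum over $\mathcal L_n$ at a matrix $xx^t$ with $x\in\{\pm1\}^n$. The balanced case of [9, Theorem 3.3] extends to every rank.

**Corollary 5.3** *Let $C\succeq0$ have a column space satisfying one of the conditions (a), (b), (c). Then the minimum of $\mathrm{Tr}(CX)$ over $\mathcal L_n$ is zero, and $C$ is exact if and only if $Cx=0$ for some $x\in\{\pm1\}^n$.*

**Proof.** We have $\mathrm{Tr}(CX)\ge0$ on $\mathcal L_n$, with equality precisely when $\mathrm{Ker}(X)$ contains the column space of $C$. Such an $X$ exists by Theorems 3.2 and 3.4. It can be taken of the form $xx^t$ precisely when $Cx=0$ for some sign vector $x$. ∎

## References

[1] A. Bhardwaj, C. Chen and V. Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

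[2] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. Journal of the American Mathematical Society 22 (2009) 211–231.

[3] M.B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. Proceedings of the 47th ACM Symposium on Theory of Computing (2015) 183–192.

[4] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. European Journal of Combinatorics 14 (1993) 313–333.

[5] M.R. Garey, R.L. Graham and D.S. Johnson. Some NP-complete geometric problems. Proceedings of the 8th ACM Symposium on Theory of Computing (1976) 10–22.

[6] R. Grone, S. Pierce and W. Watkins. Extremal correlation matrices. Linear Algebra and its Applications 134 (1990) 63–70.

[7] F. John. Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, Interscience (1948) 187–204.

[8] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics 31 (1979) 16–30.

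[9] M. Laurent and S. Poljak. On a positive semidefinite relaxation of the cut polytope. Linear Algebra and its Applications 223/224 (1995) 439–461.

[10] W. Ledermann. On a problem concerning matrices with variable diagonal elements. Proceedings of the Royal Society of Edinburgh 60 (1940) 1–17.

[11] D.R. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica 63 (1978) 207–212.

[12] J. Lindenstrauss and A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. Studia Mathematica 29 (1968) 275–326.

[13] J. Nie, P.A. Parrilo and B. Sturmfels. Semidefinite representation of the $k$-ellipse. In: Algorithms in Algebraic Geometry, Springer (2008) 117–132.

[14] J. Saunderson, V. Chandrasekaran, P.A. Parrilo and A.S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM Journal on Matrix Analysis and Applications 33 (2012) 1395–1416. Statement numbers refer to arXiv:1204.1220.
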